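# Learning the Output Kernel Can Mask Weak Edges: Sharp Thresholds for Matrix-valued Kernel Granger Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sindhwani, Minh and Lozano estimate a Granger causal graph by learning sparse weights for $m$ input kernels together with one trace-bounded output matrix. We show that learning this shared matrix has a polynomial statistical cost. We study a system with one strong parent, one weak parent, two outputs and $m\ge T^{5/4}$ independent candidate nodes, observed for $T\gg\log m$ steps. For every bounded centered kernel, the weakest recoverable edge has strength of order $(\log m/T)^{3/8}$. Below that level, for every value of the regularization parameter, the estimator either drops the edge or puts a constant fraction of its weight on false edges. With the output matrix frozen at a multiple of the identity, strength of order $(\log m/T)^{1/2}$ suffices. We also determine the worst-case prediction error for finite-rank kernels on incoherent, temporally dependent designs with boundedly many parents and unit-scale signal and noise. With $2\le n\ll T$ outputs and polynomially many nodes $m\ge T^{1/3}$, it is of order $(\log m/T)^{3/4}+n/T$.

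## 1 Introduction

Suppose that a vector-valued time series is driven by a few of $m$ candidate nodes, and that we wish to identify these parents from $T$ observations. Sindhwani, Minh and Lozano [1] attach a scalar kernel $k_j$ to each node and fit a predictor with the matrix-valued kernel $\sum_j\eta_jk_jL$. The sparse weights $\eta$ and the output matrix $L$ are learned jointly, and $\eta_j$ is reported as the weight of the edge from node $j$. Their Rademacher bounds control generalization for a given $L$, which leaves two questions open:

- How strong must an edge be for the joint estimator to find it?
- Does the joint estimator achieve the fast prediction rates expected of a sparse method?

One might expect learning $L$ to be harmless when there are only two outputs, since it adds just two parameters. We show that it changes the exponent in both answers. Write
$$\delta=\sqrt{\log m/T}.$$
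All our results concern the sparse ($p=1$) estimator of [1], with signal and noise of unit scale. They are as follows.

- On a two-parent system with $m\ge T^{5/4}$ independent nodes and $\delta\to0$, the detection threshold is of order $\delta^{3/4}$ for every bounded centered kernel. Freezing $L$ lowers it to $O(\delta)$ (Theorem 3.1). The lower bound holds for all regularization parameters at once. It covers global minimizers and all stationary points that achieve half of the optimal decrease in the objective.
- On the same system with a finite-rank kernel and $T^{1/3}\le m\le T^{2/3}$, a suitable edge strength forces every stationary point to have prediction error $\Omega(\delta^{3/2})$ (Theorem 3.2).
- We prove a matching upper bound for global minimizers on general dependent systems with finite-rank kernels, boundedly many parents and an incoherent design (Theorem 3.3). For polynomial $m\ge T^{1/3}$ and $2\le n\ll T$, joint learning attains the usual rate $(n+\log m)/T$ on this class exactly when $n\gtrsim T^{1/4}(\log m)^{3/4}$ (Corollary 4.1).

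Full proofs are in the Supplementary Material that follows the references.

## 2 Joint Kernel Learning & its Stationary Points

Let $y_t\in\mathbb R^n$ be the target at time $t$, and let $x_t^j$ be the preceding history of node $j$. Kernel $k_j$ has a separable RKHS $\mathcal H_j$ and feature map $\phi_j$, with $\|\phi_j(x)\|\le1$. Define $X_j:\mathcal H_j\to\mathbb R^T$ by $(X_jh)_t=h(x_t^j)/\sqrt T$, and let $Y$ have rows $y_t^\top/\sqrt T$.

A vector-valued function of node $j$ is a linear map $W_j:\mathbb R^n\to\mathcal H_j$ whose columns are its coordinate functions. We write $XW=\sum_jX_jW_j$. Unmarked norms are Euclidean or Hilbert–Schmidt. The estimator of [1, Eqn. 6] with $p=1$ solves
$$\min_{W,\ L\succeq0,\ \operatorname{tr}L\le1}\ \|Y-XW\|^2+\lambda|W|_L^2,\qquad |W|_L=\sum_j\|W_jL^{-1/2}\|.\tag{1}$$
The inverse is taken on the range of $L$, and $|W|_L=\infty$ unless every $W_j$ vanishes on $\ker L$. A different trace bound only rescales $\lambda$.

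Over the probability simplex, $|W|_L^2=\min_\eta\sum_j\|W_jL^{-1/2}\|^2/\eta_j$. Eliminating $W$ gives the smooth objective
$$J(\eta,L)=\lambda\big\langle Y,(K_\eta\otimes L+\lambda I)^{-1}Y\big\rangle,\qquad K_\eta=\sum_j\eta_jX_jX_j^*.$$
Since $J$ is nonincreasing in $L$, we may take $\operatorname{tr}L=1$.

**Stationary points**: *A stationary point is a pair $(\eta,L)$ satisfying the first-order optimality conditions for $J$ on this domain, together with its optimal $W$. It is* effective *if $\|Y\|^2-J(\eta,L)\ge\frac12(\|Y\|^2-\min J)$.*

Here $\|Y\|^2$ is the objective value of the zero predictor. Every global minimizer is effective.

**Proposition 1** (Stationarity). *At a stationary point, let $R=Y-XW$, $S_j=X_j^*R$ and $M=\sum_j\eta_jS_j^*S_j$. There is $\mu\ge0$ such that*
$$\lambda W_j=\eta_jS_jL,\tag{2}$$
$$\|S_jL^{1/2}\|\le\mu,\ \text{ with equality if }\eta_j>0,\tag{3}$$
$$M\preceq\mu^2I,\qquad ML=\mu^2L.\tag{4}$$
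*With $N=\mu/\lambda$, we have $|W|_L=N$, $\|W_j\|\le\eta_jN$ and $\langle S_j,W_j\rangle=\eta_j\mu N$.*

Learning $L$ amounts to using the penalty $\lambda\Psi(W)^2$, where $\Psi(W)=\inf_{\operatorname{tr}L\le1}|W|_L$.

**Proposition 2** (The induced penalty). *The function $\Psi^{2/3}$ is subadditive. For every orthogonal projector $P$ on $\mathbb R^n$,*
$$\Psi(WP)\le\sqrt{\operatorname{tr}(LP)}\,|W|_L.$$
*If the stacked operator $W$ has rank $r$, then $\sum_j\|W_j\|\le\Psi(W)\le\sqrt r\sum_j\|W_j\|$.*

## 3 Edge Detection with a Shared Output Matrix

**The two-parent system**: *All nodes use one kernel, with feature map $\|\phi(x)\|\le1$. The states $x_t^j$ are i.i.d. over $t$ and $j$, and the kernel is centered: $\mathbb E\phi(x)=0$. Fix $g$ of unit RKHS norm with $\gamma=\mathbb Eg(x)^2>0$. The target is*
$$y_t=\big(g(x_t^1),\ w\,g(x_t^2)\big)^\top+\varepsilon_t,\qquad0<w\le1,\tag{5}$$
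*where the $\varepsilon_t$ are i.i.d. uniform on $\{-1,1\}^2$ and independent of the states.*

The true coefficients are $W_1^\star=ge_1^\top$ and $W_2^\star=wge_2^\top$, with all other blocks zero. Gaussian kernels qualify after centering and rescaling. The total weight on false edges is
$$\beta=\sum_{j\ge3}\eta_j.$$

The following heuristic explains the exponent.

- Since $(L^{-1})_{ii}\ge1/L_{ii}$, the best $L$ for $W^\star$ is diagonal, and $\Psi(W^\star)^2=(1+w^{2/3})^3$. The weak edge must obtain both kernel weight and a share of the trace.
- Fitting that edge therefore saves about $w^2$ in loss and costs about $\lambda w^{2/3}$ in penalty.
- A false edge can use the output direction that the strong parent has already paid for. Its penalty is linear, so suppressing it requires $\lambda\gtrsim\delta$.

Together these suggest $w\gtrsim\delta^{3/4}$. A proof must also handle rotations of $L$, active false edges, and values of $\lambda$ small enough to interpolate the data.

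### 3.1 The Detection Threshold

**Proposition 3** (Masking). *For every $c_1>0$ there is $c>0$, depending only on $c_1$ and $\gamma$, with the following property. Consider Eqn. 5 with $T,m\to\infty$, $\delta\to0$ and $w\le c\delta^{3/4}$. With probability tending to one, for all $\lambda>0$, every stationary point with*
$$\mu\ge c_1\delta,\qquad N+\mu\ge c_1,\qquad\beta\le c$$
*has $\eta_2=0$.*

**Theorem 3.1.** *Consider Eqn. 5 with $T\to\infty$, $m\ge T^{5/4}$ and $\log m=o(T)$. There are $c,C>0$, depending only on $\gamma$, such that the following hold with probability tending to one.*

*(A) If $w\le c\delta^{3/4}$, then for all $\lambda>0$, every effective stationary point has $\eta_2=0$ or $\beta>c$.*

*(B) If $w\ge C\delta^{3/4}$ and $\lambda=400\delta/\gamma$, then every global minimizer has $\operatorname{supp}\eta=\{1,2\}$.*

*(C) If $L$ is frozen at $I/2$, the conclusion of (B) holds with the same $\lambda$ whenever $w\ge C\delta$.*

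In this regime, joint learning needs $T\asymp w^{-8/3}\log m$ observations, whereas $O(w^{-2}\log m)$ suffice when only the input kernel is learned. Part (A) applies even if an oracle selects $\lambda$. Thresholding the weights can recover the edge only at solutions where false edges hold a constant share of the total weight.

### 3.2 Prediction Error

**Theorem 3.2.** *Consider Eqn. 5 with a fixed finite-dimensional RKHS on which $\mathbb E[\phi\otimes\phi]$ is invertible. Let $T\to\infty$ and $T^{1/3}\le m\le T^{2/3}$. There are constants $c,c'>0$ such that, for $w=c\delta^{3/4}$, with probability tending to one every stationary point for every $\lambda>0$ satisfies*
$$\|X(W-W^\star)\|^2\ge c'\delta^{3/2}.$$

The matching upper bound does not require independence across nodes or time.

**Sparse finite-rank systems**: *For some filtration $(\mathcal F_t)$, each feature vector $\phi_j(x_t^j)$ is $\mathcal F_{t-1}$-measurable and has dimension at most $d$. The target is $y_t=\sum_jW_j^{\star\top}\phi_j(x_t^j)+\varepsilon_t$. The noise is adapted and satisfies*
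$$\mathbb E[e^{\langle v,\varepsilon_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|v\|^2/2}\quad\text{for all }v.$$
*The deterministic coefficients $W^\star$ are supported on a set $A$ of at most $s$ nodes, and $\frac12\le\|W^\star\|\le2$.*

Let $\Gamma_{kj}$, $k\in A$, be the blocks of $(X_A^*X_A)^{-1}X_A^*X_j$. We call the design *incoherent* if it satisfies the usual eigenvalue and irrepresentability conditions:
$$X_A^*X_A\succeq\kappa I,\qquad\sum_{k\in A}\|\Gamma_{kj}\|_{\rm op}\le\tfrac12\quad(j\notin A).\tag{6}$$

**Theorem 3.3.** *There are $C_0,C,c>0$, depending only on $s,d,\kappa$, such that the following holds for every sparse finite-rank system with $m\ge2$, outside an event of probability $C/m$. If Eqn. 6 holds and*
$$C_0\big(\delta+(n/T)^{2/3}\big)\le\lambda\le c,$$
*then every global minimizer of Eqn. 1 has these properties.*

*(A) It selects no node outside $A$.*

*(B) Both $\|W-W^\star\|$ and $\|X(W-W^\star)\|$ are at most $C\lambda^{3/4}$. In particular, every parent with $\|W_j^\star\|>C\lambda^{3/4}$ is selected.*

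*(C) Every parent with $\max_k\|W_j^\star W_k^{\star\top}\|>C\lambda$ is selected.*

Part (C) shows that masking depends on direction. An edge aligned with a strong parent is found at strength $O(\lambda)$, while an orthogonal edge can require strength of order $\lambda^{3/4}$.

## 4 Worst-case Rates & the Number of Outputs

**Corollary 4.1.** *Fix $s\ge2$, $d\ge1$ and $0<\kappa\le\frac12$. Let $T\to\infty$ with $T^{1/3}\le m\le T^{O(1)}$ and $2\le n=o(T)$. Consider sparse finite-rank systems for which Eqn. 6 holds with probability tending to one. The worst-case value of $\|X(W-W^\star)\|^2$ for the best-tuned estimator of Eqn. 1 is of order*
$$\Big(\frac{\log m}T\Big)^{3/4}+\frac nT.$$
*Precisely, a deterministic $\lambda$ achieves this order with probability tending to one. Every data-driven choice of $\lambda$ incurs this order on some such system, with probability bounded away from zero. With $L$ frozen at the identity, a deterministic $\lambda$ achieves $O((n+\log m)/T)$.*

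The first term dominates until $n$ reaches order $T^{1/4}(\log m)^{3/4}$. The relative cost of learning $L$ is thus greatest when $L$ has the fewest parameters.

## 5 Related work and Conclusion

Output kernel learning with a fixed input kernel was studied in [2], and convex formulations were given in [3, 4]. For Granger modeling, [5] replaces the shared matrix of [1] by a separate diagonal matrix for each kernel. The method of [6] learns feature and task covariances under two-sided eigenvalue bounds. We know of no earlier detection threshold or matching sparse prediction bounds for Eqn. 1.

For a fixed output matrix, support recovery and fast rates are well understood [7, 8, 9], and there are related guarantees for time series [10, 11]. Our statements about frozen $L$ are of this known type and are included for comparison. The closest lower bound is [12], which exhibits slow local optima for coordinate-separable penalties on specially correlated designs. Here the penalty is not separable, the nodes are independent, and the lower bounds include global minimizers.

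Several ingredients come from elsewhere. Scalar fractional-power penalties are analyzed in [13], and [14] shows how product parametrizations produce them. The lower bound on $\mu$ is related to the noise barrier of [15]. It uses an elementary special case of the random polytope inclusions in [16]. The rounding argument in Lemma 2 is Maurey's method in the style of [17].

A single learned output matrix makes the cost of an edge depend on the output directions used by the other edges. This changes the detection exponent from $1/2$ to $3/8$ and the prediction exponent from $1$ to $3/4$. Our upper bounds concern global minimizers, and we make no claim that block coordinate descent finds them. Sharp dependence on a growing number of parents remains open.

# Supplementary Material

Throughout, $E=Y-XW^\star$, $\Delta=W-W^\star$, $Z_j=X_j^*E$ and $G_{jk}=X_j^*X_k$. Note that $\|X_j\|_{\rm op}\le1$.

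## A Proofs of Propositions 1 and 2

**Proposition 1.** Ridge regression gives $R=\lambda(K_\eta\otimes L+\lambda I)^{-1}Y$ and Eqn. 2. Differentiating $J$ gives
$$\partial J/\partial\eta_j=-\|S_jL^{1/2}\|^2/\lambda,\qquad\nabla_LJ=-M/\lambda.$$
The first-order conditions on the two constraint sets are Eqns. 3 and 4. Their multipliers agree, because both equal $\operatorname{tr}(ML)=\sum_j\eta_j\|S_jL^{1/2}\|^2$. The remaining assertions follow from Eqns. 2 and 3. ∎

**Proposition 2.** The norm $|\cdot|_L$ is nonincreasing in $L$. For $0<z<1$, this gives
$$|W+W'|_{zL+(1-z)L'}\le z^{-1/2}|W|_L+(1-z)^{-1/2}|W'|_{L'}.$$
The infimum of the right side over $z$ is $(|W|_L^{2/3}+|W'|_{L'}^{2/3})^{3/2}$, which proves subadditivity.

For any $B$ with $B^\top B=L$, the number $\|W_jL^{-1/2}\|$ is the least norm of an operator $F$ with $W_j=FB$. Replacing $B$ by $BP$ shows that $|WP|_{PLP}\le|W|_L$. Normalizing the trace of $PLP$ proves the second claim.

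For the last claim, the lower bound follows from $L\preceq I$. For the upper bound, take $L$ to be $1/r$ times the projector onto the row space of $W$. ∎

## B Probability Estimates for the Two-parent System

We use two published inequalities.

- **Hoeffding's inequality in Hilbert space** [18, Theorem 3.5]. Martingale differences of norm at most $b$ satisfy $\mathbb P(\|\sum_{t\le T}d_t\|\ge r)\le2e^{-r^2/(2Tb^2)}$.
- **Matrix Chernoff** [19, Theorem 1.1]. Suppose that independent positive semi-definite $D\times D$ matrices have operator norm at most $b$, and that their sum has mean $\succeq\sigma I$. Then the sum is $\succeq\sigma I/2$ except with probability $De^{-\sigma/(8b)}$.

Let $m\to\infty$ and $\delta\to0$. The first inequality with $b=2$ and a union bound show that, with probability tending to one,
$$\|Z_j\|,\ \|G_{jk}\|\le5\delta\quad(\text{all }j\ne k),\qquad\|Z_1\|,\ \|Z_2\|,\ \|G_{12}\|\le\frac{(\log m)^{1/4}}{\sqrt T}=o(\delta),\tag{7}$$
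$$\langle g,G_{jj}g\rangle=\gamma+o(1)\quad(j=1,2),\qquad E^\top E=I+o(1).\tag{8}$$
Sections C and D work on this event. All $o(\cdot)$ terms are uniform over $\lambda$ and over stationary points.

The next lemma says that the false nodes can jointly imitate a small multiple of the response or of the noise.

**Lemma 1.** *Let $v$ be a column of $Y$ or $E$, and let $\alpha=\delta/15$. With probability tending to one, there is $h\in\mathbb R^T$ such that*
$$\|h-\alpha\gamma v\|\le m^{-2/5},\qquad\|E^\top(h-\alpha\gamma v)\|\le m^{-2/5}T^{-1/2},$$
*and $|\langle h,r\rangle|\le2\max_j\|X_j^*r\|$ for every $r\in\mathbb R^T$.*

*Proof.* Condition on the two parents and the noise. Then $v$ and $E$ are fixed, and $\sqrt T|v_t|\le2$. For $j\ge3$, set
$$\pi_j=\prod_t\big(1+\alpha\sqrt T\,v_t\,g(x_t^j)\big),\qquad h=\frac1{m-2}\sum_{j\ge3}\pi_jX_jg.$$
For large $T$ the weights $\pi_j$ are nonnegative. Independence and centering give $\mathbb E\pi_j=1$ and $\mathbb E[\pi_jX_jg]=\alpha\gamma v$.

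A centered variable $z$ with $|z|\le2\alpha\le1$ satisfies $\mathbb E(1+z)^4\le1+44\alpha^2$. Hence $\mathbb E\pi_j^4\le e^{44\alpha^2T}\le m^{1/5}$. Also $\|X_jg\|\le1$, and Hoeffding's inequality gives $\mathbb E\|E^\top X_jg\|^4=O(T^{-2})$. Independence over $j$ and Cauchy–Schwarz now yield
$$\mathbb E\|h-\alpha\gamma v\|^2=O(m^{-9/10}),\qquad\mathbb E\|E^\top(h-\alpha\gamma v)\|^2=O(m^{-9/10}/T).$$
Markov's inequality proves the first two claims.

The average of the $\pi_j$ has mean one and variance $o(1)$, so it is at most $2$ with probability tending to one. The last claim follows because $|\langle X_jg,r\rangle|\le\|X_j^*r\|$. ∎

## C Proof of Proposition 3

### C.1 Three consequences of stationarity

Let $u_1,u_2$ be orthonormal eigenvectors of $L$, with eigenvalues $\rho_1\ge\rho_2$. Then $\rho_1\ge\frac12$, and Eqn. 3 gives $\|S_ju_1\|\le\sqrt2\mu$ for all $j$.

**A formula for the scores.** Put
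$$a_{ji}=\eta_j\rho_i/\lambda,\qquad\xi_j=Z_j-\sum_{k\ne j}G_{jk}\Delta_k.$$
We have $S_j=\xi_j-G_{jj}\Delta_j$, and Eqn. 2 gives $W_ju_i=a_{ji}S_ju_i$. Therefore
$$S_ju_i=(I+a_{ji}G_{jj})^{-1}(G_{jj}W_j^\star+\xi_j)u_i.\tag{9}$$
In particular, $\|S_j\|\le\|\xi_j\|$ for $j\ge3$. By Eqn. 7,
$$\|\xi_j\|\le5\delta\Big(1+\sum_k\|\Delta_k\|\Big)\le5\delta(N+3),\qquad\|\xi_1\|,\|\xi_2\|\le o(\delta)(N+2)+5\delta\beta N.\tag{10}$$

**An upper bound on $N$.** Let $\zeta=\sum_j\|Z_j\|\|\Delta_j\|$. Eqns. 2 and 4 give
$$\rho_1\mu N=\langle Ru_1,XWu_1\rangle=\langle Ru_1,XW^\star u_1\rangle+\langle Eu_1,X\Delta u_1\rangle-\|X\Delta u_1\|^2.\tag{11}$$
The first term on the right is at most $2\sqrt2\mu$. Consequently,
$$\mu N/2\le3\mu+\zeta,\qquad\zeta\le\min\{5\delta(N+2),\ o(\delta)(N+2)+5\delta\beta N\}.\tag{12}$$

**A lower bound at effective points.** Consider the competitor whose only nonzero block is $W_1=zge_1^\top$, with $L=e_1e_1^\top$ and $z\ge0$. By Eqns. 7 and 8, it improves on the zero predictor by at least $z\gamma-(1+\lambda)z^2$. Optimizing $z$ gives $\|Y\|^2-\min J\ge\gamma^2/(4(1+\lambda))$.

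At a stationary point, $\langle R,XW\rangle=\lambda N^2$, so
$$\|Y\|^2-J=\|XW\|^2+\lambda N^2\le(1+\lambda)N^2.$$
Every effective stationary point therefore satisfies
$$N+\mu=(1+\lambda)N\ge\gamma/3.\tag{13}$$

### C.2 The masking argument

Constants in $O(\cdot)$ depend only on $\gamma$ and $c_1$. We take $c$ small and then $T$ large, so $o(1)$ terms can be absorbed into $O(c)$.

The hypotheses and Eqn. 12 give $N\le7$. Put $v_{ji}=(I+a_{ji}G_{jj})^{-1}G_{jj}g$. By Eqns. 9 and 10,
$$S_1u_i=\langle e_1,u_i\rangle v_{1i}+O(c\mu),\qquad S_2u_i=w\langle e_2,u_i\rangle v_{2i}+O(c\mu),\tag{14}$$
and $\|S_j\|=O(\mu)$ for $j\ge3$.

For $z\in[0,1]$ and $a\ge0$, we have $\frac z{1+a}\le\frac z{1+az}\le\frac1{1+a}$. Also $\|G_{jj}g\|\ge\gamma/2$ for $j=1,2$. The spectral theorem then gives, for $j=1,2$,
$$\frac{\gamma/2}{1+a_{ji}}\le\|v_{ji}\|\le\frac1{1+a_{ji}},\qquad\langle v_{11},v_{12}\rangle\ge\frac{\gamma^2}4\|v_{11}\|\|v_{12}\|.\tag{15}$$

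Suppose that $\eta_2>0$. Equality in Eqn. 3, together with Eqns. 14 and 15, gives $\mu\le w+O(c\mu)$. Hence $\mu=o(1)$ and $N\ge c_1/2$. The hypotheses also give $w=O(c\mu^{3/4})$.

Define $b_{ji}=\sqrt{\eta_j}\,S_ju_i/\mu$. In the basis $u_1,u_2$, Eqn. 4 reads
$$\sum_j\|b_{j1}\|^2=1,\qquad\sum_j\langle b_{j1},b_{j2}\rangle=0,\qquad\sum_j\|b_{j2}\|^2\le1,\tag{16}$$
with equality in the last relation if $\rho_2>0$. The nodes $j\ge3$ contribute $O(\beta)=O(c)$ to each sum.

*Step 1: the strong parent carries the first direction.* Since $1+a_{21}\ge\sqrt{a_{21}}$,
$$\|b_{21}\|\le\frac{w\sqrt{2\lambda}}\mu+O(c)=w\sqrt{\frac2{\mu N}}+O(c)=O(c).$$
The first relation in Eqn. 16 gives $\|b_{11}\|^2\ge\frac12$. Since $\|b_{11}\|^2\le2\eta_1$, we obtain $\eta_1\ge\frac14$.

*Step 2: the strong parent contributes little to the second direction.* The middle relation in Eqn. 16 now gives $\langle b_{11},b_{12}\rangle=O(c)$. By Eqn. 14, each $b_{1i}$ is within $O(c)$ of a scalar multiple of $v_{1i}$. The angle bound in Eqn. 15 and $\|b_{11}\|^2\ge\frac12$ force $\|b_{12}\|=O(c)$.

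Let $\theta=|\langle e_1,u_2\rangle|=|\langle e_2,u_1\rangle|$, which measures the rotation of $L$. As $\eta_1\ge\frac14$, Eqn. 14 gives $\theta\|v_{12}\|=O(\mu)$. By Eqn. 15,
$$\theta=O\big(\mu(1+a_{12})\big)=O(\mu+N\rho_2).\tag{17}$$

*Step 3: the second direction must be carried by the weak parent.* If $\rho_2>0$, Eqn. 16 gives $\|b_{22}\|^2=1-O(c)$. By Eqns. 14 and 15,
$$\mu^2\le\frac{4\eta_2w^2}{(1+a_{22})^2}.\tag{18}$$
Using $(1+a_{22})^2\ge4a_{22}$, we deduce $N\rho_2\le w^2/\mu$. This last inequality also holds if $\rho_2=0$. In either case, Eqn. 17 gives
$$w\theta=O(w\mu+w^3/\mu)=o(\mu).$$

*Step 4: the weak parent must use the second direction.* Equality in Eqn. 3 for node 2 gives
$$\mu\le\|S_2u_1\|+\sqrt{\rho_2}\,\|S_2u_2\|\le w\theta+\frac{\sqrt{\rho_2}\,w}{1+a_{22}}+O(c\mu).$$
Hence $\rho_2>0$, and
$$\mu^2\le\frac{4\rho_2w^2}{(1+a_{22})^2}.\tag{19}$$

Multiply Eqns. 18 and 19 and use $\eta_2\rho_2=\lambda a_{22}$. This yields $\mu^4\le16\lambda w^4$, that is,
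$$\mu^3N\le16w^4=O(c^4\mu^3).$$
For small $c$, this contradicts $N\ge c_1/2$. ∎

## D Proofs of Theorems 3.1 and 3.2

**Theorem 3.1(A).** Constants here depend only on $\gamma$. The matrices $(X_jg)(X_jg)^\top$, $j\ge3$, are independent, have norm at most one, and have mean $\gamma I/T$. Since $m\ge T^{5/4}$, matrix Chernoff shows that, with probability tending to one,
$$\max_j\|X_j^*r\|^2\ge\frac\gamma{2T}\|r\|^2\quad\text{for all }r.$$
Combine this with Lemma 1 for the four columns of $Y$ and $E$, using $m^{-2/5}\le T^{-1/2}$. For all $r$,
$$\delta\big(\|Y^\top r\|+\|E^\top r\|\big)\lesssim\max_j\|X_j^*r\|.\tag{20}$$

Take an effective stationary point with $\beta\le c$, and set $r=Ru_1$. The maximum in Eqn. 20 is at most $\sqrt2\mu$. By Eqn. 11,
$$\rho_1\mu N=\langle r,Yu_1\rangle-\|r\|^2\lesssim\mu/\delta.$$
Hence $N\lesssim1/\delta$. This also holds when $\mu=0$, since then $N=0$. Eqn. 12 now gives $\zeta\le o(1)+O(c)$. For small $c$,
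$$\langle Eu_1,r\rangle\ge\|Eu_1\|^2-\zeta\ge\tfrac12.$$
A second use of Eqn. 20 gives $\mu\ge c_1\delta$, where $c_1>0$ depends only on $\gamma$. We may take $c_1\le\gamma/3$, so Eqn. 13 supplies $N+\mu\ge c_1$. After decreasing $c$ if necessary, Proposition 3 gives $\eta_2=0$. ∎

**Theorem 3.1(B) and (C).** When $L$ is frozen at $I/2$, Eqns. 2, 3, 9 and 10 hold unchanged. Eqn. 12 also holds: use $\mu N=\langle R,XW\rangle$ and $\|S_j\|\le\sqrt2\mu$ in the computation of Eqn. 11. Eqn. 13 holds at a global minimizer, because freezing $L$ at most halves the competitor's guaranteed decrease.

In both parts, $\lambda=400\delta/\gamma=o(1)$. Eqn. 13 gives $N\ge\gamma/4$, so $\mu\ge100\delta$. Eqn. 12 then gives $N\le7$, and Eqn. 10 gives $\|\xi_j\|\le50\delta$. For $j\ge3$ we obtain $\|S_jL^{1/2}\|\le50\delta<\mu$, so $\eta_j=0$.

Suppose that $\eta_j=0$ for some $j\in\{1,2\}$, and write $w_1=1$, $w_2=w$. For large $C$, Eqn. 9 gives
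$$\langle g,S_je_j\rangle\ge\gamma w_j/2-50\delta\ge z,\qquad\text{where }z=\gamma w_j/4.$$
In part (C), this contradicts $\|S_j\|\le\sqrt2\mu=O(\delta)$ once $C$ is large.

In part (B), add $zge_j^\top$ to block $j$. The loss falls by at least $z^2$. By Proposition 2, the penalty rises by at most
$$\lambda\big[(N^{2/3}+z^{2/3})^3-N^2\big]=O(\delta z^{2/3}).$$
For $w_j\ge C\delta^{3/4}$ and large $C$, this contradicts optimality. ∎

*Remark.* Theorem 3.1 is unchanged if the dictionary also contains a kernel, bounded by one, on the target's own past. Its terms $Z_j$ and $G_{jk}$ are averages of bounded martingale differences, so Eqn. 7 holds for it as well. It is then treated as one more false node, omitted from Lemma 1 and the Chernoff bound.

**Theorem 3.2.** The stacked feature vectors are independent over time and have squared norm at most $m$. Their covariance is block diagonal with a fixed positive smallest eigenvalue. As $m\le T^{2/3}$, matrix Chernoff gives $X^*X\succeq\sigma I$ with probability tending to one, for a constant $\sigma\in(0,1]$.

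Let $c$ be the constant of Proposition 3 for $c_1=\gamma/100$. Suppose that a stationary point has $\|X\Delta\|\le\sqrt\sigma\,w/2$. Then $\|\Delta\|\le w/2$. Consequently $\eta_2>0$, $N\ge\|W_1\|\ge\frac12$, and
$$\sum_j\|\Delta_j\|\le\sqrt m\,w=o(1).$$

Take the two vectors supplied by Lemma 1 for the columns of $E$. Combine them with the coordinates of $u_1$ to obtain a vector $h$. Since $Ru_1=Eu_1-X\Delta u_1$,
$$4\mu\ge\langle h,Ru_1\rangle\ge\alpha\gamma(1-o(1))-O\big(m^{-2/5}(T^{-1/2}+w)\big).$$
The last term is $o(\delta)$, because $m^{-2/5}\delta^{-1/4}\le T^{-2/15+1/8}\to0$. Hence $\mu\ge\gamma\delta/100$.

For $j\ge3$, Eqn. 10 gives $\|S_j\|=O(\delta)$, so
$$\eta_j\mu N=\langle S_j,W_j\rangle=O(\delta\|\Delta_j\|).$$
Summing over $j\ge3$ shows that $\beta=o(1)$. Proposition 3 now gives $\eta_2=0$, a contradiction. The theorem follows with $c'=\sigma c^2/4$. ∎

## E Proof of Theorem 3.3

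Implicit constants depend only on $s,d,\kappa$. In particular, they do not depend on $C_0\ge1$. Put $\nu=\sqrt{n/T}$. Let $Q$ be the projector onto the row space of $W^\star$, which has dimension at most $sd$. Define
$$\mathcal G(U)=2\langle E,XU\rangle-\|XU\|^2.$$
This is the decrease in loss obtained by fitting $U$ to pure noise.

**Lemma 2.** *Outside an event of probability $O(1/m)$, for all $j$ and all $U$,*
$$\|Z_j\|\lesssim\delta+\nu,\qquad\|Z_jQ\|\lesssim\delta,\tag{21}$$
$$\mathcal G(U)\lesssim\delta\Psi(U)+\min\{\nu\Psi(U),\ \nu^{4/3}\Psi(U)^{2/3}\}.\tag{22}$$

*Proof.* For a fixed unit vector $u$, every coordinate of $Z_ju$ is sub-Gaussian with variance proxy $1/T$. The unit sphere of an $r$-dimensional space has a $\frac12$-net of size at most $5^r$. Union bounds over such nets in $\mathbb R^n$ and in the range of $Q$ give Eqn. 21. It follows that $\mathcal G(U)\lesssim(\delta+\nu)\Psi(U)$. This settles Eqn. 22 if $\nu\le\delta$, so assume $\nu>\delta$.

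*One output direction.* For a fixed unit vector $u$ and coefficient vector $v$, iterated conditioning gives
$$\mathbb E\exp\Big\{\frac T8\big(4\langle Eu,Xv\rangle-\|Xv\|^2\big)\Big\}\le1.$$
Let $u$ range over a $\frac12$-net, and let $v=\delta z$ with $z$ an integer vector. There are at most $md$ coordinates, so $\sum_z(4md)^{-\|z\|_1}\le e$. Outside an event of probability $e/m$, all these pairs satisfy
$$4\langle Eu,Xv\rangle-\|Xv\|^2\le\frac8T\big(n\log5+\log m+\|z\|_1\log(4md)\big).$$

For arbitrary $v$, round the coordinates of $v/\delta$ independently and without bias to adjacent integers. The resulting $z$ satisfies
$$\mathbb E\|z\|_1=\|v\|_1/\delta,\qquad\mathbb E\|X\delta z\|^2\le\|Xv\|^2+\delta\|v\|_1.$$
Average the preceding inequality over this rounding. Since $\|E^\top Xv\|$ is at most twice the maximum of $\langle Eu,Xv\rangle$ over the net, every unit $u$ and every $v$ satisfy
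$$2\langle Eu,Xv\rangle-\|Xv\|^2\lesssim\nu^2+\delta\sum_j\|v_j\|.\tag{23}$$

*All output directions.* Take $L$ of trace at most one with $a=|U|_L<\infty$. Order its eigenvectors $u_i$ by decreasing eigenvalue. The quantity $\mathcal G(U)$ is a sum over these directions, and Cauchy–Schwarz gives $\sum_{i,j}\|U_ju_i\|\le a$.

Fix an integer $k\ge0$ and apply Eqn. 23 to the first $\min(k,n)$ directions. The remaining eigenvalues are at most $1/(k+1)$, so Eqn. 21 bounds their total contribution by $O(\nu a/\sqrt{k+1})$. Thus
$$\mathcal G(U)\lesssim k\nu^2+\delta a+\frac{\nu a}{\sqrt{k+1}}.$$
Choose $k=\lfloor(a/\nu)^{2/3}\rfloor$ and take the infimum over $L$. ∎

**Separating the false edges.** Let $(W,L)$ be a global minimizer with $\operatorname{tr}L=1$. Let $V$ be the part of $W$ outside $A$. Define $W'$, supported on $A$, by
$$W_k'=W_k+\sum_{j\notin A}\Gamma_{kj}W_j.$$
Set
$$U=W-W',\quad D=W'-W^\star,\quad a=|V|_L,\quad b=|W'|_L,\quad q=\operatorname{tr}(L(I-Q)).$$
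Eqn. 6 gives $|W|_L\ge b+a/2$ and $|U|_L\le3a/2$. The columns of $XU$ are orthogonal to the range of $X_A$, so
$$\|Y-XW\|^2=\|Y-XW'\|^2-\mathcal G(U).\tag{24}$$

Write $\mathcal G(U)=\mathcal G(UQ)+\mathcal G(U(I-Q))$. Bound the first term by Eqn. 21. Bound the second by Eqn. 22, using $\Psi(U(I-Q))\le\sqrt q\,|U|_L$ from Proposition 2. This gives
$$\mathcal G(U)\lesssim\delta a+\min\{\nu\sqrt q\,a,\ \nu^{4/3}q^{1/3}a^{2/3}\}.\tag{25}$$
By the choice of $\lambda$, the second option gives $\mathcal G(U)\lesssim\lambda(a+q)/C_0$. We also have $(\delta+\nu)^2\lesssim\lambda^{3/2}$.

**Comparison with the truth.** By Eqns. 6 and 21,
$$\|Y-XW'\|^2-\|E\|^2\ge\kappa\|D\|^2-O(\delta+\nu)\|D\|\ge\tfrac\kappa2\|D\|^2-O(\lambda^{3/2}).$$
Optimality against $W^\star$ therefore yields
$$\tfrac\kappa2\|D\|^2+\lambda(b+a/2)^2\le\lambda\Psi(W^\star)^2+O(\lambda^{3/2})+O\big(\lambda(a+q)/C_0\big).\tag{26}$$
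Here $\Psi(W^\star)=O(1)$ and $q\le1$. The quadratic term on the left absorbs the term linear in $a$. Hence $b=O(1)$ and $\|D\|^2=O(\lambda)$.

For small $c$, it follows that $b\ge\|W'\|\ge\frac14$. Proposition 2 gives $\Psi(W'Q)^2\le(1-q)b^2$, and so
$$(b+a/2)^2\ge\Psi(W'Q)^2+(a+q)/16.$$
Since $W^\star=W'Q-DQ$, subadditivity of $\Psi^{2/3}$ gives
$$\Psi(W^\star)^2-\Psi(W'Q)^2\le3\Psi(W^\star)^{4/3}\Psi(DQ)^{2/3}\lesssim\|D\|^{2/3}.$$
Insert these two inequalities in Eqn. 26. For large $C_0$,
$$\|D\|^2+\lambda(a+q)\lesssim\lambda\|D\|^{2/3}+\lambda^{3/2}.$$
Therefore
$$\|D\|\lesssim\lambda^{3/4},\qquad q\lesssim\lambda^{1/2}.\tag{27}$$

**Comparison with $(W',L)$.** Optimality, Eqn. 24 and the first option in Eqn. 25 give
$$\lambda a/4\le\lambda\big[(b+a/2)^2-b^2\big]\le\mathcal G(U)\lesssim(\delta+\nu\lambda^{1/4})a\lesssim C_0^{-3/4}\lambda a.$$
For large $C_0$, this forces $a=0$, which proves (A). Now $W=W'$ and $\Delta=D$, so Eqn. 27 proves (B).

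**Aligned edges.** We have $X_A^*X_A\Delta_A=X_A^*E-X_A^*R$. Eqns. 21 and 27 give
$$\|X_A^*EL^{1/2}\|\lesssim\delta+(\delta+\nu)\sqrt q\lesssim\lambda.$$
Eqn. 3 gives $\|X_A^*RL^{1/2}\|\lesssim\mu=\lambda b\lesssim\lambda$. Hence $\|\Delta L^{1/2}\|\lesssim\lambda$.

Suppose that parent $j$ is not selected. Then $\|W_j^\star L^{1/2}\|\lesssim\lambda$ and $\|W_j^\star\|\lesssim\lambda^{3/4}$. For every $k$,
$$\|W_j^\star W_k^{\star\top}\|\le\|W_j^\star L^{1/2}\|\,\|W_kL^{-1/2}\|+\|W_j^\star\|\,\|\Delta_k\|\lesssim\lambda+\lambda^{3/2}\lesssim\lambda.$$
This proves (C). ∎

## F Proof of Corollary 4.1

**Upper bound.** Apply Theorem 3.3(B) with $\lambda=C_0(\delta+\nu^{4/3})$.

**The term $\delta^{3/2}$.** Apply Theorem 3.2 with uniform $\pm1$ states, the linear kernel, and $m'=\min(m,\lfloor T^{2/3}\rfloor)$ nodes. Then $\log m'\asymp\log m$. Eqn. 7 implies Eqn. 6 with $\kappa=\frac12$ for large $T$.

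Add $m-m'$ nodes with zero features and $n-2$ outputs that are identically zero. A minimizer does not use the added nodes. Projecting it onto the first two outputs increases neither its loss, its penalty nor its error. The projection is therefore a minimizer of the original problem, and the lower bound carries over.

**The term $n/T$.** Take one parent with a $\pm1$ feature and standard Gaussian noise. The problem is then to estimate a mean in $\mathbb R^n$ from $T$ Gaussian samples. The allowed means contain a ball of radius $\frac12$, and $n=o(T)$. By the standard minimax bound (see [20, Chapter 2]), every estimator has squared error $\Omega(n/T)$ with probability bounded away from zero, for some mean in that ball. The larger of the two lower bounds has the order of their sum.

**Frozen output matrix.** Repeat Section E with $L=I$ and $\lambda=C_0(\delta+\nu)$. Eqn. 21 gives $\mathcal G(U)\lesssim\lambda a/C_0$, and the triangle inequality gives $|W^\star|_I^2-b^2\lesssim\|D\|$. Comparison with the truth gives $b\ge\frac14$ as before, and then $\|D\|^2\lesssim\lambda\|D\|+\lambda^2$. Comparison with $W'$ gives $a=0$. The prediction error is therefore $O(\lambda^2)=O((n+\log m)/T)$. ∎
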